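\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[font={small}]{caption}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{tikz}
\usepackage[colorlinks=false, pdfborder={0 0 0}]{hyperref}

\newcommand*{\Reals}{\mathbb{R}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\by}{\mathbf{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\bibpunct{(}{)}{;}{a}{}{,}

\title{A short proof of the tight bound on knots in neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A rectified linear unit network with a scalar input is a linear spline.
Chen showed that with hidden layers of widths $n_1, \dots, n_l$, this spline has at most $(n_1+1) \cdots (n_l+1) - 1$ knots, and that the bound is attained when the last width is at least two and the others are at least three.
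We give a short, self-contained proof.
The usual construction composes sawtooth waves whose peaks and troughs are carefully aligned.
We show that alignment is unnecessary: any spline that changes sign on each of its pieces will do, once it is multiplied by a large constant.
Such a spline can be grown one neuron at a time, and the chain rule then counts the knots.
\end{abstract}

\section{Introduction}

Neural networks with rectified linear unit activations compute continuous, piecewise linear functions, and the number of pieces is a basic measure of what an architecture can express.
This number can be exponential in the depth \citep{Pascanu14,Montufar14,Telgarsky15}.
For networks with a scalar input, the pieces are separated by knots, and \citet{Chen16} found the largest possible number of them.

The substance of that result is the construction of a network that meets the bound.
\citet{Chen16} works from the input toward the output, turning one sawtooth wave into another in each layer and checking that the new maxima are all equal, as are the new minima.
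\citet{Serra18} obtain the corresponding count of linear regions, for widths of at least three, by composing zigzags whose pieces all run exactly between zero and one.
Both proofs need, for every width, a set of knots and weights that makes these heights agree.
\citet{Holstermann23} also treats scalar inputs by assigning an explicit function to each hidden layer.

In this paper, we build the network from the output toward the input.
Given the function $f$ computed by the later layers, we form $f(Mz(x))$, where $z$ is computed by one new layer and $M$ is large.
Near every point at which $z$ crosses zero, the composition contains a small copy of all the knots of $f$.
Only the signs of $z$ matter, so there are no heights to equalize, no ranges to normalize, and no formula for the weights to derive.
A last layer of width two, which has its own argument in \citet{Chen16}, is simply a base case of the induction.

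Several ingredients come from the works above.
Multiplying pieces by composition is the folding idea of \citet{Montufar14} and \citet{Telgarsky15}.
Our three-neuron starting function is, up to a shift and a scaling, the smallest sawtooth of \citet{Chen16}; its reversed third neuron also appears in \citet{Serra18}.
The importance of non-constant pieces is stressed by \citet{Serra18} and \citet{Holstermann23}.
Our contribution is the simpler tightness argument, in which sign changes and magnification replace the exact sawtooth.

The two results to be proved are the following.

\begin{theorem}[\citealp{Chen16}]
\label{thm:bound}
The number of knots $m$ of an $\Reals \to \Reals^p$ rectified linear unit network with hidden layers of widths $n_1, \dots, n_l$ obeys
\begin{equation}
\label{eq:bound}
m \le \sum_{i=1}^l n_i \prod_{j=i+1}^l (n_j+1) = \prod_{i=1}^l (n_i+1) - 1.
\end{equation}
\end{theorem}

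\begin{theorem}[\citealp{Chen16}]
\label{thm:tight}
Let $n_1, \dots, n_{l-1} \ge 3$ and $n_l \ge 2$.
For every $p \ge 1$, some network with these widths attains equality in~\eqref{eq:bound}.
\end{theorem}

The two expressions in~\eqref{eq:bound} agree because the sum telescopes when $n_i$ is written as $(n_i+1) - 1$.

Section~\ref{sec:networks} fixes the terminology.
Theorem~\ref{thm:bound} is proved in Section~\ref{sec:bound}, and Theorem~\ref{thm:tight} and its converse in Section~\ref{sec:tight}.
No outside results are used.
Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes.

\section{Brief review of networks and splines}
\label{sec:networks}

\subsection{Description of the networks}

Let $\sigma(x) := \max(0,x)$, applied to vectors entry by entry.

\begin{definition}
An $\Reals \to \Reals^p$ \emph{network} with \emph{widths} $n_1, \dots, n_l \ge 1$ is a function $x \mapsto \by$ of the form
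\begin{equation}
\bv_0 := x, \qquad
\bv_i := \sigma(W_i \bv_{i-1} + \bb_i) \in \Reals^{n_i} \quad (i = 1, \dots, l), \qquad
\by := W_{l+1} \bv_l + \bb_{l+1},
\end{equation}
with real \emph{weight} matrices $W_i$ and \emph{bias} vectors $\bb_i$.
The entries of $\bv_i$ are the \emph{neurons} of hidden layer $i$.
For $l = 0$, a network is an affine function.
\end{definition}

\subsection{Knots, pieces, and waves}

A \emph{spline} is a continuous function on $\Reals$ that is affine on each of finitely many intervals covering $\Reals$.
Its \emph{knots} are the points at which its derivative jumps (in at least one entry, if it is vector-valued).
If there are $m$ knots, then they cut $\Reals$ into $m+1$ closed intervals, called \emph{pieces}.
A piece is \emph{flat} if the spline is constant on it.

\begin{definition}
A \emph{wave} is a real-valued spline that changes sign in the interior of each of its pieces.
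\end{definition}

In particular, a wave has no flat piece.
Nothing else is assumed about its heights or about the spacing of its knots.

\section{Upper bound on the knot count}
\label{sec:bound}

Bounds on linear regions are usually obtained by subdividing the input space layer by layer.
For $q$ inputs and $l$ layers of width $n$, \citet{Raghu17} found the order $\mathcal{O}(n^{ql})$ in this way, and the sharper bound of \citet{Serra18} reduces to $\prod_i (n_i+1)$ when $q = 1$.
The proof below is this standard argument, phrased as the removal of the first layer.

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
We show by induction on $l$ that the network is a spline with at most $\prod_{i=1}^l (n_i+1)$ pieces.
This is clear for $l = 0$.
For $l \ge 1$, each neuron of the first layer has at most one knot, so these knots cut $\Reals$ into at most $n_1+1$ intervals.
On each interval, $\bv_1$ is an affine function of $x$.
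Substituting it into the next layer shows that the network agrees there with a scalar-input network of widths $n_2, \dots, n_l$, which has at most $\prod_{i=2}^l (n_i+1)$ pieces.
\end{proof}

\section{Tightness of the bound}
\label{sec:tight}

We now put the first layer back without losing any of the factor $n_1+1$.
Lemma~\ref{lem:wave} supplies a wave, and Lemma~\ref{lem:magnify} shows that any wave multiplies the number of pieces.

\begin{lemma}
\label{lem:wave}
For every $n \ge 3$, some network with a single hidden layer of width $n$ is a wave with $n$ knots.
\end{lemma}

\begin{proof}
For $n = 3$, take
\begin{equation}
\label{eq:seed}
z_3(x) := 6\sigma(x-1) - 4\sigma(x-2) + 4\sigma(3-x) - 9,
\end{equation}
whose knots are $1, 2, 3$ and whose values at $0, 1, 2, 3, 4$ are $3, -1, 1, -1, 1$.
Given a wave $z$ whose last piece has slope $s$, choose any $t$ to the right of its last root.
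The function $z(x) - 2s\,\sigma(x-t)$ agrees with $z$ up to $t$, and then turns back across zero with slope $-s$.
It is a wave with one more neuron and one more knot.
\end{proof}

\begin{lemma}
\label{lem:magnify}
Let $f : \Reals \to \Reals$ be a spline with $m$ knots and no flat piece, and let $z$ be a wave with $n$ knots.
For all large $M$, the spline $F(x) := f(Mz(x))$ has exactly $(n+1)(m+1)$ pieces, none of them flat.
\end{lemma}

\begin{proof}
The wave $z$ maps the interior of each of its pieces onto a neighborhood of zero.
Hence, for large $M$, the function $Mz$ passes through every knot of $f$ in the interior of every piece of $z$.
Since $z$ is injective on each piece, there are exactly $(n+1)m$ points $x$ at which $Mz(x)$ is a knot of $f$, and none of them is among the $n$ knots of $z$.
Away from these $(n+1)m + n$ points,
\begin{equation}
\label{eq:chain}
F'(x) = f'(Mz(x)) \cdot Mz'(x),
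\end{equation}
and both factors are locally constant and nonzero.
At each of these points, exactly one factor jumps, and therefore so does the product.
Thus $F$ has $(n+1)m + n$ knots and no flat piece.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
We may take $p = 1$, since an output can be repeated $p$ times.
By induction on $l$, we find a network with $\prod_{i=1}^l (n_i+1)$ pieces, none of them flat.
For $l = 1$, use Lemma~\ref{lem:wave} if $n_1 \ge 3$; if $n_1 = 2$, use
\begin{equation}
\label{eq:two}
h(x) := \sigma(x) - \sigma(1-x),
\end{equation}
whose slopes are $1, 2, 1$.

For $l \ge 2$, let $f$ be the network already found for the widths $n_2, \dots, n_l$, and let $z$ be the wave of Lemma~\ref{lem:wave} with $n = n_1$.
An affine function of $Mz$ is an affine function of the $n_1$ neurons of $z$, so $f(Mz(x))$ is a network with widths $n_1, \dots, n_l$.
For large $M$, Lemma~\ref{lem:magnify} completes the induction.
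\end{proof}

Both theorems are now proved.
For completeness, we also recover the converse noted by \citet{Chen16}.

\begin{corollary}
\label{cor:converse}
If $l \ge 2$ and some network attains equality in~\eqref{eq:bound}, then $n_1, \dots, n_{l-1} \ge 3$ and $n_l \ge 2$.
\end{corollary}

\begin{proof}
Every count in the proof of Theorem~\ref{thm:bound} must be exact.
So the first layer makes $n_1$ distinct cuts, each cut is a knot of the output, and the output has $\prod_{i=2}^l (n_i+1)$ pieces on each of the $n_1+1$ intervals.
In particular, the widths $n_2, \dots, n_l$ also attain the bound.
By induction, it is enough to show that $n_1 \ge 3$, and that $n_2 \ge 2$ when $l = 2$.

The second layer must cut each of the $n_1+1$ intervals into $n_2+1$ parts, because each part carries at most $\prod_{i=3}^l (n_i+1)$ pieces.
Thus, if $\sigma(u)$ is any neuron of the second layer, then $u$ changes sign inside every interval.
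It follows that $u$ is a wave with $n_1$ knots, and that both its slopes and its values at the knots alternate in sign.

If $n_1 = 1$, then $u$ has a flat piece, which is impossible.
If $n_1 = 2$, then a flat piece is avoided only when one neuron is active on the first two intervals and the other on the last two.
The middle slope is then the sum of the outer slopes, which contradicts alternation.
Hence $n_1 \ge 3$, and $u$ is negative at one of the cuts.
If $l = 2$ and $n_2 = 1$, then the output is constant near that cut, although the cut must be a knot.
\end{proof}

\begin{remark}
This argument extracts a single-layer wave with $n_1$ knots from every deep network that meets the bound.
Any construction must therefore produce the object in Lemma~\ref{lem:wave}.
Lemma~\ref{lem:magnify} shows that no further property of it is needed.
\end{remark}

\section{Example of a network attaining the bound}
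\label{sec:example}

For comparison with \citet{Chen16}, we use the same widths $6, 3, 2$, for which the bound is $7 \cdot 4 \cdot 3 - 1 = 83$.
The last layer computes the function $h$ in~\eqref{eq:two}, with knots $0$ and $1$.
Every piece of $z_3$ covers the values in $(-1,1)$, so $M = 2$ is large enough, and $h(2z_3(x))$ has the eleven knots
\[
\tfrac58,\ \tfrac34,\ 1,\ \tfrac32,\ \tfrac74,\ 2,\ \tfrac94,\ \tfrac52,\ 3,\ \tfrac72,\ \tfrac{15}4.
\]

For the first layer, we apply the step in Lemma~\ref{lem:wave} at $t = 4, 6, 10$ and obtain
\begin{equation}
\label{eq:z6}
z_6(x) := z_3(x) - 4\sigma(x-4) + 4\sigma(x-6) - 4\sigma(x-10).
\end{equation}
This wave has the uneven values $-1, 1, -1, 1, -3, 5$ at its knots (Figure~\ref{fig:wave}).
Each of its pieces covers $(-1,1)$, and the eleven knots above lie in $(0,4)$, so $M = 4$ suffices.
The network
\begin{equation}
y = h\bigl(2 z_3(4 z_6(x))\bigr)
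\end{equation}
therefore has $7 \cdot 11 + 6 = 83$ knots.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.75cm, y=0.42cm]
    \fill [blue!12] (0,-1) rectangle (14,1);
    \draw [dashed] (0,0) -- (14,0) node [right] {$x$};
    \draw [thick] (0,3) -- (1,-1) -- (2,1) -- (3,-1) -- (4,1) -- (6,-3) -- (10,5) -- (14,-3);
    \foreach \px/\py in {1/-1, 2/1, 3/-1, 4/1, 6/-3, 10/5} {
        \fill [red] (\px,\py) circle (0.7mm);
    }
    \node [left, font=\scriptsize] at (0,1) {$1$};
    \node [left, font=\scriptsize] at (0,-1) {$-1$};
\end{tikzpicture}
\caption{The wave~\eqref{eq:z6}.
Each of its seven passages through the shaded band reproduces the eleven knots of the later layers.
Its own six knots (red) make up the rest.}
\label{fig:wave}
\end{figure}

\section{Conclusion}
\label{sec:conclusion}

The bound of \citet{Chen16} and its tightness both follow from an induction on the first layer.
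A first layer of width $n$ multiplies the largest possible number of pieces by at most $n+1$.
When $n \ge 3$ and the later layers have no flat piece, a large multiple of any wave with $n$ knots achieves this factor.

The argument relies on the input being a scalar, since this makes the restriction of a network to a first-layer interval another scalar-input network.
It does not determine the maximal number of linear regions for $\Reals^q \to \Reals^p$ networks with $q > 1$.

\end{document}
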